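# Lower Bounds for Solving the Generalized Market Area Problem

Claude

*Autonomous unpublished manuscript*

Todd reduced the generalized market area problem with $n$ plants to convex optimization over either prices or production levels. We show that, with normalized costs, each approach needs $\Omega(n\log(n/\epsilon)/\log n)$ black-box steps in the worst case to reach accuracy $\epsilon$. This is within a factor $O(\log n)$ of the bound for general convex functions. For prices, the result holds for $\epsilon\le10^{-6}$, even for randomized methods using exact derivatives of all orders, and we give a matching algorithm for Monge costs and fixed production. For production levels, it holds for $\epsilon\le10^{-6}/n$ when the subproblems are solved to any positive tolerance.

(PROGRAMMING–COMPLEXITY; TRANSPORTATION)

## 1. Introduction

Todd [14] gave two ways to turn the market area problem of Lowe and Hurter [10] into a finite-dimensional convex program, and proposed solving these programs by general-purpose methods. The functions involved are very special, so one might hope that a tailored method would be much faster. We show that in the worst case such a method can save at most a factor of order $\log n$, and that on a natural class of markets this saving can be realized.

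There are $n\ge2$ plants, and we write $m=n-1$. Demand has a bounded, almost everywhere continuous probability density $\Delta$ on a compact Jordan-measurable set $S$. The unit cost of supplying $x$ from plant $i$ is a continuous function $f_i(x)$. We choose the unit of cost so that $|f_i-f_j|\le1$. As in [14], we make

ASSUMPTION 1. For $i\ne j$, every level set of $f_i-f_j$ has measure zero.

Let $Z$ be the unit simplex in $R^n$. For $z\in Z$, let $b(z)$ be the least transportation cost when plant $i$ produces $z_i$, and let $c(z)$ be a convex production cost. The problem is

$$\min_{z\in Z}\{b(z)+c(z)\}.\tag{P}$$

Put $\theta(u)=\int_S\min_i\{f_i+u_i\}\Delta$. It is shown in [14] that $\theta$ is concave and continuously differentiable, and that its gradient $g(u)$ lists the demands attracted by the plants at prices $u$. Moreover, $b(z)$ is the optimal value of

$$\max_{u\in R^n}\{\theta(u)-u\cdot z\},\tag{D($z$)}$$

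and the optimal solutions, which exist, are the negatives of the subgradients of $b$ at $z$. Todd's first approach iterates on prices and evaluates $\theta$ and $g$. His alternative approach iterates on $z$ and solves D($z$) at each step.

We count these steps and allow unlimited computation between them. An *evaluation* at $u$ may return anything determined by the restriction of $\theta$ to an arbitrarily small neighborhood of $u$. This includes the exact value and all derivatives that exist. Algorithms follow measurable rules, may be randomized, and must succeed with probability at least $\frac12$ on every instance. Define

$$L=\left\lfloor\frac{\log(1/\epsilon)}{55\log 3n}\right\rfloor,\qquad h(n,\epsilon)=\frac{m}{20}\max\{1,L\}.$$

For $\epsilon\le1$, $h(n,\epsilon)$ has order $n\log(n/\epsilon)/\log n$. We have not tried to optimize constants.

Theorem 1 shows that the first approach needs more than $h(n,\epsilon)$ evaluations for $\epsilon\le10^{-6}$, even if the unknown costs satisfy the Monge condition. Theorem 2 shows that this order is exact for such markets when production is fixed. Corollary 1 gives a bound of the same order for known Euclidean costs in dimension $n$, once $4n^2\epsilon\le10^{-6}$. Theorem 3 shows that the alternative approach needs more than $h(n,\epsilon)$ subproblems for $\epsilon\le10^{-6}/n$, however small the positive tolerance to which they are solved.

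For general Lipschitz convex functions on a cube, $\Theta(n\log(1/\epsilon))$ evaluations are necessary and sufficient. This is due to Nemirovski and Yudin [11], and to Braun, Guzmán and Pokutta [2] for randomized methods. We borrow their idea of hiding digits at nested scales, but their hard functions are not market area duals. Chakrabarty, Lee, Sidford and Wong [4] prove that submodular minimization needs $\Omega(n)$ subgradients, and our Lemma 1 is an argument of the same kind. Paes Leme and Wong [12] find equilibrium prices for gross substitutes with $\tilde O(n)$ aggregate demand queries, while the lower bounds in [7] concern learning an entire demand function.

Today (P) is also called semi-discrete optimal transport with storage fees. Newton methods for regular instances are analyzed in [1], [9], and [13] proves computational hardness in high dimension. We know of no earlier lower bound for either of Todd's approaches in which $n$ and $\log(1/\epsilon)$ multiply.

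## 2. Preliminary Lemmas and Hard Instances

We first work with finitely many types of customer, each described by its vector of costs.

DEFINITIONS. A *chain* is a list of points $p^1,\dots,p^H\in R^n$ with first coordinate zero, such that each increment $p^t_{i+1}-p^t_i$ is strictly decreasing in $t$. The points carry positive weights $w_t$ summing to 1. Let $\zeta$ be a random vector of known distribution with mean zero and $\|\zeta\|_\infty\le\eta$; the case $\zeta=0$ is allowed. Put

$$\theta_\zeta(u)=\sum_t w_t\,E\min_i\{p^t_i+\zeta_i+u_i\},\qquad \Gamma(x)=\frac1n\sum_ix_i-\min_ix_i .$$

Coordinate $i$ of a point $p$ is *relevant* at $u$ if $p_i+u_i\le\min_j\{p_j+u_j\}+4\eta$.

For $u'$ near $u$, the term of $p$ in $\theta_\zeta(u')$ depends only on its relevant coordinates. If $j$ is the only one, that term is the weight of $p$ times $p_j+u'_j$.

In Lemmas 1, 2 and 4 the algorithms are deterministic and the data are random.

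LEMMA 1. *Let the chain be a single point $a$, with $a_2,\dots,a_n$ independent and uniform on $[0,\beta]$, and let $\eta\le\beta/(40n)$. If an algorithm outputs $u$ after $T\le m/20$ evaluations of $\theta_\zeta$, then $\Pr\{\Gamma(a+u)\le\beta/16000\}<\frac12$.*

PROOF. By scaling, take $\beta=1$. Initially only coordinate 1 is exposed. At each query $u$ we expose, with its value, the unexposed coordinate for which $a_i+u_i$ is least. We also expose all others that come within $4\eta$ of this least value. This information determines the answer. Conditional on it, the unexposed coordinates are independent and uniform on intervals with right endpoint 1.

Call $i\ge2$ *low* if $a_i\le0.9$. The conditional density of an unexposed coordinate is at most 10 on $[0,0.9]$. Hence the expected number of low exposed coordinates is at most $T(1+40\eta m)\le m/10$.

Now let $u$ be the output and $x=a+u$. For $i\ge2$ and $j\ne i$, the probability that $i$ is low and unexposed and that $|x_i-x_j|\le10^{-3}$ is at most $0.02$. Among these $m^2$ ordered pairs, the expected fraction with $|x_i-x_j|\le10^{-3}$ is therefore at most $0.1+0.1+0.02$. With probability at least $0.56$ the fraction is below $\frac12$. In that case
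$$2n^2\Gamma(x)\ge\sum_{i,j}|x_i-x_j|>m^2/2000,$$
so $\Gamma(x)>1/16000$. ∎

The next lemma uses a standard property of Gaussian measures under adaptive linear observations; see [15].

LEMMA 2. *Let $\omega\in[0,M]^N$ have density at most $\Lambda^N$. Suppose a procedure adaptively observes at most $t\le N$ linear functionals of $\omega$ and then outputs $y$. Then*
$$\Pr\{\|\omega-y\|_\infty\le1\}\le(7\Lambda)^NM^t.$$

PROOF. We may assume that there are exactly $t$ functionals and that they are orthonormal. First let $\omega$ instead be Gaussian with mean zero and covariance $M^2I$. By induction on the observations, its projection on the unobserved subspace is conditionally Gaussian with the same variance.

If $X$ is normal with variance $M^2$, then $Ee^{-(X-\alpha)^2/2}\le1/M$ for every $\alpha$. Markov's inequality therefore gives
$$\Pr\{\|\omega-y\|_2^2\le N\}\le e^{N/2}M^{t-N}.$$
On $[0,M]^N$ the Gaussian density is at least $(\sqrt{2\pi e}\,M)^{-N}$. Comparing the two densities and using $e\sqrt{2\pi}<7$ proves the lemma. ∎

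A single point is not enough to make $n$ and $\log(1/\epsilon)$ multiply, since one exact value of $\theta$ can disclose a whole coordinate. We therefore place random points near it at every scale, to mask its later digits.

Suppose $L\ge1$, and set

$$K=n^3,\quad D=8nK,\quad M=(3n)^{48},\quad \rho=\frac1{16DM},\quad r_l=\rho^l,\quad s_l=r_l/D.$$

For $1\le l\le L$ and $1\le k\le K$, take random vectors $\xi^l$ and $\chi^{l,k}$ with first coordinate zero. Their other coordinates are all independent. Those of $\xi^l$, the *digits*, are uniform on $\{0,\dots,M-1\}$. Those of $\chi^{l,k}$ are uniform on $[0,\frac18]$. With $v=(0,1,\dots,m)$, define

$$a^l=\sum_{j\le l}r_j\xi^j,\qquad a=a^L,\qquad p^{l,k}=a^l+s_l(kv+\chi^{l,k}).$$

The point $p^{l,k}$ has *level* $l$ and weight $2^{-l}/K$. The point $a$ has level $L+1$ and weight $2^{-L}$.

Since $2Mr_{l+1}=s_l/8$ and $Kns_l=r_l/8$, the following inequalities hold coordinatewise for $1\le l\le L$:

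$$\begin{aligned}0&\le a^j-a^l\le s_l/8&&\text{for } j\ge l,\\ 0&\le p-a^l\le s_l/4&&\text{for points $p$ of level}>l,\\ 0&\le p-a^l\le r_l/8&&\text{for points $p$ of level}\ge l.\end{aligned}\tag{1}$$

Let $e^i$ be the $i$th unit vector and $\mathbf 1$ the vector of ones. Put

$$z^0=(1-2^{-L})e^1+2^{-L}\mathbf 1/n,\qquad \phi(u)=\theta_0(u)-u\cdot z^0.$$

LEMMA 3. *Listed by increasing level, and by decreasing $k$ within a level, these points form a chain in $[0,1/(4n)]^n$. Each increment falls by at least $s_L/2$ from one point to the next. Also, for all $u$,*
$$\phi(-a)-\phi(u)\ge2^{-L}\Gamma(a+u).$$

PROOF. The increments of $p^{l,k}-a^l$ are within $s_l/8$ of $ks_l$. If $p$ has higher level, those of $p-a^l$ are at most $s_l/4$ by (1). Every coordinate of every point is at most $Mr_1\le1/(4n)$. This proves the first two claims.

Next,
$$\phi(u)=\sum_{l,k}\frac{2^{-l}}K\Big[\min_i\{p_i^{l,k}+u_i\}-u_1\Big]+2^{-L}\Big[\frac1n\sum_ia_i-\Gamma(a+u)\Big].$$
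Each bracket in the first sum is at most zero. It vanishes at $u=-a$, because $p^{l,k}\ge a$ with equality in the first coordinate. ∎

The following is the main step. Its proof is an encoding argument in the style of [6]: a fast algorithm would let us recover all the digits from too little information.

LEMMA 4. *Let $\eta\le s_L/32$. If an algorithm outputs $u$ after $T\le mL/8$ evaluations of $\theta_\zeta$ for this chain, then $\Pr\{\Gamma(a+u)\le r_L/(4n)\}<\frac12$.*

PROOF. Let $N=mL$ be the number of random digits, and call a run *successful* if $\Gamma(a+u)\le r_L/(4n)$. We construct a decoder that simulates the algorithm. It receives an index $\kappa\le K$, all the $\chi^{l,k}$ with $k\ne\kappa$, and a finite string of advice. It may also observe linear functionals of a vector $\omega$, which we now define.

*The vector $\omega$.* Let $B^l$ be the weighted mean of the points of level at least $l$. Their total weight is $2^{1-l}$, so

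$$B^l=\frac1{2K}\sum_kp^{l,k}+\frac12B^{l+1},\qquad B^{L+1}=a.\tag{2}$$

Put $\omega^l=(B^l-a^{l-1})/r_l$, so that $\omega^{L+1}=0$. Let $\omega\in R^N$ consist of coordinates $2,\dots,n$ of $\omega^1,\dots,\omega^L$. By (1), $0\le\omega^l-\xi^l\le\frac18$. By (2),

$$\omega^l=\xi^l+\frac{\chi^{l,\kappa}}{2KD}+\frac\rho2\,\omega^{l+1}+(\text{a vector known to the decoder}).$$

Here $\omega^{l+1}$ depends only on random variables of level above $l$. Condition on the $\chi^{l,k}$ with $k\ne\kappa$, and generate $\omega^L,\dots,\omega^1$ in that order. We find that $\omega\in[0,M]^N$ has conditional density at most $\Lambda^N$, where

$$\Lambda=16KD/M=128n^7/M.$$

Suppose the first $l$ digits of coordinate $i$ are known. Then $B^l_i$ and $B_i^{l+1}$ are known affine functions of $\omega$, and by (2) so is $p_i^{l,\kappa}$.

*The advice.* For a price vector $u$, put $x^l=a^l+u$ and
$$C^l=\{i\mid x^l_i\le\min_jx^l_j+r_l/4\}.$$
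These sets decrease with $l$, since $0\le x^{l+1}-x^l\le Mr_{l+1}$ and $(M+\frac14)r_{l+1}\le r_l/4$. Let $\lambda$ be the first $l$ with $|C^l|=1$, or $L$ if there is none.

For each query, and finally for the output, the decoder will find $C^1,\dots,C^\lambda$ in turn, together with the first $l$ digits of each member of $C^l$. The digits of coordinate 1 are zero and are known from the start.

At level $l$ the advice lists those members of $C^l$ whose $l$th digit is still unknown. Their earlier digits are known, because the sets are nested. If no member of $C^l$ has a known $l$th digit, the first entry is flagged and its digit is supplied by the advice.

For an unflagged entry $i$, let $y$ be the least $x^l_j$ among the coordinates whose first $l$ digits are known. These coordinates include a member of $C^l$, so $|x_i^l-y|\le r_l/4$. The possible values of $x_i^l$ are $r_l$ apart, and hence the decoder can compute $\xi^l_i$. After the last entry at this level it knows $\min_jx_j^l$, and so it knows $C^l$. Levels need not be recorded in the advice, since an entry always refers to the first unknown digit of its coordinate.

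In a successful run, the output has $C^L=\{1,\dots,n\}$. Thus all $N$ digits are recovered and there are exactly $N$ entries. A flagged entry is accompanied by an unflagged one at the same level unless $|C^l|=1$. That exception occurs at most once per query and never for the output. So at most $(N+T)/2$ entries are flagged.

With $T$ separators between price vectors, the entries form a word of length $N+T\le2N$ in $2m+1$ letters. Including the supplied digits, padded to a fixed length, the number of advice strings is at most

$$(2n)^{2N}M^{(N+T)/2}.\tag{3}$$

*Answering a query.* By (1), the relevant coordinates of a point of level at least $l$ lie in $C^l$. Consider a level $l\le\lambda$ with $|C^l|\ge2$. The decoder knows the coordinates in $C^l$ of each $p^{l,k}$ with $k\ne\kappa$. For the remaining point $p^{l,\kappa}$, it checks whether

$$|x^l_i-x^l_j+\kappa s_l(i-j)|\le s_l/4\tag{4}$$

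for some $i>j$ in $C^l$.

If so, it finds the coordinates of $p^{l,\kappa}$ in $C^l$ by at most $m$ *extra* observations of $\omega$. If not, the known numbers $x_i^l+\kappa s_lv_i$, $i\in C^l$, are more than $s_l/4$ apart. Adding $s_l\chi^{l,\kappa}$ leaves them in the same order and more than $s_l/8\ge4\eta$ apart. So $p^{l,\kappa}$ has just one relevant coordinate, and the decoder knows which it is.

If $C^\lambda=\{j\}$, the points of level at least $\lambda$ together contribute $2^{1-\lambda}(B_j^\lambda+u'_j)$ to $\theta_\zeta(u')$ for $u'$ near $u$. Otherwise $\lambda=L$, only the point $a$ remains, and its relevant coordinates are known.

The decoder therefore knows $\theta_\zeta$ near $u$ up to an additive constant, and that constant is a known affine function of $\omega$. One more observation completes the answer.

*Choosing $\kappa$.* By (1), inequality (4) implies
$$|x^L_j-x^L_i-\kappa s_l(i-j)|\le3s_l/8.$$
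For fixed $i>j$, the intervals to which this confines $x_j^L-x_i^L$ are disjoint for different pairs $(l,\kappa)$. Indeed, those of level $l$ have centers at least $s_l$ apart and lie in $[5s_l/8,r_l/8]$, and $r_{l+1}<s_l$.

The queries of a run do not depend on $\kappa$. Summed over all $\kappa$, the extra observations therefore number at most $m\cdot Tnm/2\le KT/2$. So for some $\kappa$ the decoder makes at most $3T/2$ observations in all.

*Counting.* Fix $\kappa$ and an advice string. Stop the decoder if it meets an inconsistency or needs more than $3T/2$ observations. By Lemma 2, it outputs all the digits correctly with probability at most $(7\Lambda)^NM^{3T/2}$. Every successful run is decoded correctly for some $\kappa$ and some advice. By (3) and $T\le N/8$, the probability of success is at most

$$K(3584\,n^9)^NM^{2T-N/2}\le(3584\,n^{12}M^{-1/4})^N=(3584/3^{12})^N<\tfrac12.\qquad ∎$$

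We combine the two constructions as follows.

LEMMA 5. *Let $0<\epsilon\le10^{-6}$. There are a vector $z^0\in Z$ and a random chain with fixed weights and last point $a$ such that:*

(i) *all coordinates lie between $0$ and $\max\{32000\epsilon,1/(4n)\}$;*

(ii) *$-a$ maximizes $\phi(u)=\theta_0(u)-u\cdot z^0$;*

(iii) *if $\eta$ is small enough in terms of $n$ and $\epsilon$, any randomized algorithm making at most $h(n,\epsilon)$ evaluations of $\theta_\zeta$ maximizes $\phi$ to within $2\epsilon$ with probability less than $\frac12$.*

PROOF. By conditioning on its random choices, we may take the algorithm to be deterministic. If $L=0$, use Lemma 1 with $\beta=32000\epsilon$ and $z^0=\mathbf 1/n$. Here $\phi(-a)-\phi(u)=\Gamma(a+u)$.

If $L\ge1$, use Lemmas 3 and 4. We have $\epsilon\le(3n)^{-55L}$ and $8n(2/\rho)=2048n^5(3n)^{48}\le(3n)^{55}$. Hence $2\epsilon\le2^{-L}r_L/(4n)$, as required. ∎

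## 3. Lower Bounds and Algorithms

We begin with the price approach and a fixed production vector $\bar z$. This is the case of (P) in which $c$ is infinite except at $\bar z$. Write $z_{[k]}=z_1+\dots+z_k$, with $z_{[0]}=0$.

Call a market *ordered* if the cost vector of a customer drawn from $\Delta$ is distributed as $p(\tau)$, where $\tau$ is uniform on $[0,1]$ and each
$$d_i(\tau)=p_{i+1}(\tau)-p_i(\tau)$$
is nonincreasing. This is the Monge condition [8]. It holds, for example, when plants and customers lie along a line and cost is an increasing convex function of distance.

THEOREM 1 (LOWER BOUND FOR D($\bar z$)). *Let $0<\epsilon\le10^{-6}$. There is a $\bar z\in Z$ such that any algorithm that sees the market only through evaluations, and solves* D($\bar z$) *to within $\epsilon$, needs more than $h(n,\epsilon)$ evaluations in the worst case. This holds even for ordered markets with $S\subseteq R$, $\Delta\equiv1$ and piecewise affine costs.*

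PROOF. Take the chain of Lemma 5 and $\bar z=z^0$. Let $S$ consist of disjoint closed intervals of lengths $w_1,\dots,w_H$, in that order. On the $t$th interval let the cost vector run linearly from $p^t+\eta v/n$ to $p^t-\eta v/n$, where $\eta>0$ is small.

Every $f_i-f_j$ with $i\ne j$ is strictly monotone on each interval, so Assumption 1 holds. The market is ordered, by Lemma 3 if $L\ge1$ and trivially if $L=0$. Its dual function is $\theta_\zeta$, with $\zeta$ uniform on a segment centered at zero, and $|\theta_\zeta-\theta_0|\le\eta$. If $2\eta\le\epsilon$, an $\epsilon$-optimal solution of D($\bar z$) maximizes $\phi$ to within $2\epsilon$. Lemma 5 now applies. ∎

In Theorem 1 the costs are unknown. We can instead fix familiar costs and hide only the demand.

COROLLARY 1. *Let $S=[-1/(2n),1/(2n)]^n$ and $\bar z=\mathbf 1/n$, and let $f_i(x)=\|x-e^i\|_2^\alpha$ with $\alpha=1$ or $2$. Suppose $0<4n^2\epsilon\le10^{-6}$. Solving* D($\bar z$) *to within $\epsilon$ for an unknown $C^\infty$ density needs more than $h(n,4n^2\epsilon)$ evaluations in the worst case.*

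PROOF. Assumption 1 holds because $\nabla f_i\ne\nabla f_j$ on $S$ for $i\ne j$.

Take the chain of Lemma 5 for $\epsilon'=4n^2\epsilon$. Divide its weights by $n$, and add the known points $-e^j/4$ with weights $(1-z^0_j)/n$. The dual objective of this finite market is
$$\frac{\phi(u)}n+\sum_j\frac{1-z_j^0}{n}\Big[\min_i\{u_i-e^j_i/4\}-u_j\Big].$$
Each bracket is at most $-\frac14$, with equality at $u=-a$. So the optimality gap at any $u$ is at least $1/n$ times that of $\phi$.

Draw a point of this market according to its weight, and add a small independent $\zeta$ with a $C^\infty$ density. Call the result $X$; it lies in $[-\frac12,\frac12]^n$.

For $\|y\|_\infty\le1/(2n)$, the map $x\mapsto(\|x\|_2^2\mathbf 1-y)/2$ sends $S$ into its interior and is a contraction in the maximum norm. Its fixed point depends smoothly on $y$ and satisfies $\|x-e^i\|_2^2=1+y_i$ for all $i$. Hence, for either $\alpha$, there is a $C^\infty$ density on $S$ under which the cost vector is distributed as $\mathbf 1+X/(4n)$.

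An evaluation at $u$ for this density can be answered by one evaluation of $\theta_\zeta$ at $4nu$. If $u$ is $\epsilon$-optimal, then $4nu$ maximizes $\phi$ to within $n(4n\epsilon+2\eta)$, which is at most $2\epsilon'$ for small $\eta$. ∎

These bounds are close to the best possible. Let a convex function vary by at most $V$ on a convex body in $R^m$. After $T$ evaluations of its value and a subgradient, the method of centers of gravity has error at most $V(1-1/e)^{T/m}$ [3, Theorem 2.1].

Problem D($\bar z$) has an optimal solution with $u_1=0$ and $\|u\|_\infty\le1$, since capping all prices at $\min_iu_i+1$ leaves $\theta$ unchanged. The objective varies by at most 4 on this set. Thus $O(n\log(1/\epsilon))$ evaluations always suffice, and Theorem 1 leaves room only for a factor $O(\log n)$. On ordered markets that factor can be gained.

THEOREM 2 (A MATCHING ALGORITHM). *For every ordered market, every $\bar z\in Z$ and $0<\epsilon\le1$,* D($\bar z$) *can be solved deterministically to within $\epsilon$ with $O(n\log(n/\epsilon)/\log n)$ evaluations of $g$. No knowledge of the costs or the density is needed.*

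PROOF. We may take each $d_i$ to be left-continuous, and continuous at 0. At prices $u$, almost every customer $\tau$ has a unique best plant, and its index is nondecreasing in $\tau$. So plant $j$ is best for every $\tau$ with $g_{[j-1]}(u)<\tau\le g_{[j]}(u)$, and the first plant with positive demand is best for $\tau=0$. One evaluation therefore names a best plant for every customer.

If $u_i-u_{i+1}=d_i(\bar z_{[i]})$ for all $i\le m$, then plant $k$ is best throughout $(\bar z_{[k-1]},\bar z_{[k]})$. Hence $g(u)=\bar z$ and $u$ is optimal. The gradient of the objective is a difference of two probability vectors, so it suffices to find each $d_i(\bar z_{[i]})$ to within $\epsilon/n$.

Put $J=\lceil\sqrt n\,\rceil$ and $\gamma=\epsilon/(2n^2)$. Split $\{1,\dots,m\}$ into at most $J$ consecutive blocks $I_1,I_2,\dots$, each of size at most $J$. Let $\tau_0=0$, and let $\tau_q=\bar z_{[i]}$ for the last index $i$ of $I_q$.

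*First stage.* For each $q\ge0$ we estimate $d_i(\tau_q)$ to within $\gamma$ for all $i\in I_q\cup I_{q+1}$, treating a missing block as empty. At most $2J+1$ plants are involved. Withdraw the others by giving them price 3, and give one involved plant $j_0$ price 0.

Suppose each remaining difference $p_j(\tau_q)-p_{j_0}(\tau_q)$ is known to lie in an interval $[y_j,y_j+\sigma]$; initially $\sigma=2$. For $k=1,\dots,J-1$, offer each remaining plant $j$ at price $-y_j-k\sigma/J$. Whenever customer $\tau_q$ chooses some $j\ne j_0$, withdraw $j$ and ask again. When the customer chooses $j_0$, pass to the next $k$.

A plant withdrawn at step $k$ has its difference in the $k$th of the $J$ equal parts of its interval. A plant never withdrawn has it in the last part. Thus at most $3J$ evaluations divide $\sigma$ by $J$. Repeating this procedure, the first stage takes at most
$$(J+1)\,3J\,\lceil\log(4/\gamma)/\log J\rceil$$
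evaluations.

*Second stage.* Choose one index $i_q$ from each block. For $i\in I_q$, set $u_i-u_{i+1}$ equal to the estimate of $d_i(\tau_{q-1})$ if $i<i_q$, and to the estimate of $d_i(\tau_q)$ if $i>i_q$. For $i=i_q$, use a trial value between the two estimates.

Consider customer $\tau=\bar z_{[i_q]}$. Passing from plant $i$ to plant $i+1$ changes this customer's delivered price by $d_i(\tau)-(u_i-u_{i+1})$. By monotonicity, this change is at least $-\gamma$ for all $i>i_q$ and at most $\gamma$ for all $i<i_q$, whatever the trial values are.

Hence, if the customer's plant has index above $i_q$, then $d_{i_q}(\tau)$ is at most the trial value plus $n\gamma$. Otherwise it is at least the trial value minus $n\gamma$. We can therefore bisect in all blocks at once, with each target staying within $n\gamma$ of its current interval.

After $\lceil\log_2(3/\gamma)\rceil$ evaluations, each error is at most $(n+1)\gamma\le\epsilon/n$. At most $J$ choices of the indices $i_q$ cover all indices. So the second stage takes $O(\sqrt n\log(n/\epsilon))$ evaluations, and both stages meet the stated bound. ∎

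For ordered markets and $\epsilon\le10^{-6}$, the worst-case number of evaluations is therefore $\Theta(n\log(n/\epsilon)/\log n)$.

Next we treat the alternative approach. Each of its steps solves a whole transportation problem, so it might be expected to need far fewer of them. However, the dual function of a suitably scaled chain is, up to sign and a change of variables, the transportation cost of another market.

Let $p^1,\dots,p^H$ be a chain in $[0,1/n]^n$, and put $A^t_k=k/n-p^t_{k+1}$ for $0\le k\le m$. Imagine towns $1,\dots,n$ in order down a river, with one plant in each. The customers in the first $m$ towns belong to classes $1,\dots,H$. In town $k\le m$, classes $1,\dots,t$ together have demand
$$A_k^t-A^t_{k-1}=1/n-(p^t_{k+1}-p^t_k).$$
This is nonnegative and increasing in $t$, so each class has nonnegative demand. Town $n$ has the remaining demand $1-A^H_m$.

Supplying town $k$ from a plant $j\le k$ is free. Supplying a unit of class $t$ from a plant $j>k$ costs $w_t+\dots+w_H$. Let $b_0(z)$ be the least transportation cost, and define $U(z)\in R^n$ by
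$$U_i(z)=z_{[i-1]}-(i-1)/n.$$

LEMMA 6. *For all $z\in Z$, $b_0(z)=-\theta_0(U(z))$.*

PROOF. The cost of a plan is $\sum_tw_tE_t$, where $E_t$ is the demand of classes $1,\dots,t$ that is not supplied free. By the max-flow min-cut theorem, the least possible value of $E_t$ is
$$\max_{0\le k\le m}\{A^t_k-z_{[k]}\}=-\min_i\{p^t_i+U_i(z)\}.$$

These minima can be attained together by the usual greedy construction (compare [5]). Admit the classes one at a time, and each time augment the flow on free routes to a maximum. Augmentation never reduces the amount received by a class in a town. Finally, meet the leftover demand arbitrarily from the leftover supply. ∎

A *$\delta$-solution* of D($z$) consists of a $\delta$-optimal price vector and a number within $\delta$ of $b(z)$.

THEOREM 3 (LOWER BOUND FOR THE ALTERNATIVE APPROACH). *Let $0<\epsilon\le10^{-6}/n$ and $\delta>0$. There are a set $S\subseteq R$, costs $f_i$ satisfying Assumption 1, and an affine $c$ with the following property. Suppose an algorithm knows these data, learns about $\Delta$ only through $\delta$-solutions of problems* D($z$) *of its choice, and finds an $\epsilon$-optimal $z$ for* (P) *whichever $\delta$-solutions it is given. Then it needs more than $h(n,\epsilon)$ of them in the worst case.*

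*If Assumption 1 is dropped, the same bound holds with $\delta=0$.*

PROOF. The chain of Lemma 5 lies in $[0,1/n]^n$. Form its river market and put $c(z)=z^0\cdot U(z)$. By Lemma 6,
$$b_0(z)+c(z)=-\phi(U(z)).$$
The maximizer $-a$ of $\phi$ equals $U(z)$ for the $z\in Z$ with $z_{[k]}=A^H_k$ for $k\le m$. So the minimum of $b_0+c$ is $-\max\phi$.

Represent each class in each of the first $m$ towns, and also town $n$, by a separate unit interval with constant density. At position $x\in[0,1]$ in any interval, subtract $\eta jx/n$ from the cost of plant $j$, where $2\eta=\min\{\delta,\epsilon\}$. Assumption 1 holds if $\delta>0$. The costs depend only on $\eta$ and the fixed weights, so only $\Delta$ is random. The perturbation changes the transportation cost and the dual function by at most $\eta$.

Given $z$, answer with $b_0(z)$ and the negative of the least-norm subgradient of $b_0$ at $z$, where $b_0=+\infty$ outside $Z$. By linear programming duality this is an exact solution for the unperturbed market. It is therefore a $\delta$-solution for the perturbed one.

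This answer depends only on $b_0$ near $z$. By Lemma 6, one evaluation of $\theta_0$ at $U(z)$ determines it. Finally, if the output $z$ is $\epsilon$-optimal, then $U(z)$ maximizes $\phi$ to within $\epsilon+2\eta\le2\epsilon$. Lemma 5, with $\zeta=0$, completes the proof. ∎

For $\delta\le\epsilon/4$, the method of centers of gravity on $Z$ solves these instances in $O(n\log(1/\epsilon))$ steps, since inexact cuts and values add at most $3\delta$ to its error. So Theorem 3 is also sharp up to a factor $O(\log n)$.

Neither approach dominates the other in number of steps. The problem of Theorem 1 is a single step of the alternative approach. The problem of Theorem 3 is solved by a single evaluation of $g$, with the constant marginal production costs as prices.

Our bounds do not cover algorithms that mix the two kinds of step, or known Euclidean costs in a fixed dimension. We also leave open whether the saving in Theorem 2 extends to markets that are not ordered.
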